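\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}

\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{cor}[theo]{{\sc Corollary}}
\newtheorem{lem}[theo]{{\sc Lemma}}
\newtheorem{prop}[theo]{{\sc Proposition}}

\title[Random zeros in arbitrary Borel sets]
{Overcrowding and undercrowding of random zeros in arbitrary Borel sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

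\begin{abstract}
We study the volume, inside a Borel set $U$, of the zero set of a Gaussian
holomorphic section of the $N$-th power of a positive line bundle on a compact
K\"ahler manifold of dimension $m$. For open sets with boundary of measure zero,
Shiffman, Zelditch and Zrebiec bounded the probability of a deviation of size
$\de N$ by $\exp(-CN^{m+1})$. We find the exact rate at speed $N^{m+1}$ for every
Borel set, as an infimum of Monge--Amp\`ere energies, and we give a necessary and
sufficient condition on $U$ for this rate to be positive for all $\de$. The
condition holds for some open sets whose boundary has almost full measure, and it
fails for other open sets. Without any condition, the probability is at most
$\exp(-c_\de N^m)$ for large $N$, uniformly in $U$, and the speed $N^m$ is
optimal. For $C^2$ test forms, when the rate is finite, we determine the logarithm
of the deviation probability up to $O(N^m\log N)$.
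\end{abstract}

\maketitle

\section{Introduction}

This article determines how unlikely it is that a Gaussian random section
$s\in H^0(M,L^N)$ of a high power of a positive line bundle has too many or too
few zeros in a given measurable set. We compute the exponential rate at speed
$N^{m+1}$, $m=\dim M$, with no regularity assumption on the set. We then
characterize the sets for which the rate is positive, and we find the best speed
that is valid for all sets.

We first fix notation; details are in \S\ref{background}. Throughout, $(L,h)$ is a
holomorphic line bundle with a smooth, positively curved Hermitian metric over a
compact connected complex manifold $M$ of dimension $m\ge1$. We put
$$dd^c=\frac i{2\pi}\partial\bar\partial,\qquad \om=\frac i{2\pi}\Theta_h,\qquad
V=\int_M\om^m,\qquad \sigma=\frac{\om^m}V.$$
The $L^2$ inner product defines a Gaussian measure $\ga_N$ on $H^0(M,L^N)$. The
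zero divisor $Z_s$ of a section $s\ne0$ gives a probability measure
$$\nu_s=\frac1{NV}\,[Z_s]\wedge\om^{m-1}$$
on $M$, and our object of study is
$$p_N(U,\de)=\ga_N\big\{s:\ |\nu_s(U)-\sigma(U)|>\de\big\}.$$
We give $M$ the metric with K\"ahler form $\pi\om$. Then
\begin{equation}\label{units}
\frac1N\vol_{2m-2}(Z_s\cap U)=a\,\nu_s(U),\qquad
\frac m\pi\vol_{2m}(U)=a\,\sigma(U),\qquad a=\frac{\pi^{m-1}V}{(m-1)!}.
\end{equation}
Thus the main theorem of Shiffman, Zelditch and Zrebiec \cite[Theorem 1.1]{SZZ}
says that if $U$ is open and $\sigma(\partial U)=0$, then for each $\de>0$ there is
a $C>0$ such that
\begin{equation}\label{SZZ}
p_N(U,\de)\le e^{-CN^{m+1}}\qquad\text{for all large }N.
\end{equation}

Let $\hcal$ be the set of smooth real functions $u$ with $\om_u:=\om+dd^cu>0$. We
write
$$\sigma_u=\frac{\om_u\wedge\om^{m-1}}V,\qquad
\ecal(u)=\frac1{(m+1)V}\sum_{j=0}^m\int_Mu\,\om_u^j\wedge\om^{m-j},\qquad
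I(u)=\sup_Mu-\ecal(u).$$
Here $\ecal$ is the Monge--Amp\`ere energy. With $\inf\emptyset=\infty$, we define
$$C_{\de,U}=\frac V{m!}\,\inf\big\{I(u):\ u\in\hcal,\
|\sigma_u(U)-\sigma(U)|>\de\big\}\in[0,\infty].$$

\begin{theo}\label{rate}
For every Borel set $U\subset M$ and every $\de>0$,
$$\lim_{N\to\infty}\frac1{N^{m+1}}\log p_N(U,\de)=-C_{\de,U}.$$
Moreover, there is a constant $A$, depending only on $(M,L,h)$, such that
$$\log p_N(U,\de)\le-C_{\de,U}\,(N^{m+1}-AN^m)+AN^m\log N$$
for all $N>A$, all Borel sets $U$ and all $\de>0$.
\end{theo}

So \eqref{SZZ} holds with some $C>0$ exactly when $C_{\de,U}>0$. Our second result
replaces the hypothesis on $\partial U$ by a necessary and sufficient condition.
We let $\phi_U=V^{-1}\one_U\,\om^{m-1}$, and for real currents we write
$\psi\le\psi'$ if $\psi'-\psi$ is positive.

\begin{theo}\label{criterion}
For a Borel set $U\subset M$, the following are equivalent.
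\begin{enumerate}
\item[(a)] For each $\de>0$, the estimate \eqref{SZZ} holds with some $C>0$.
\item[(b)] If $u_j\in\hcal$ and $u_j\to0$ uniformly, then
$\sigma_{u_j}(U)\to\sigma(U)$.
\item[(c)] For each $\ep>0$ there are real currents $\psi_\pm$ of bidegree
$(m-1,m-1)$ such that $dd^c\psi_\pm$ are finite signed measures,
$\psi_-\le\phi_U\le\psi_+$, and $(\psi_+-\psi_-,\om)<\ep$.
\end{enumerate}
\end{theo}

The condition can be checked with Sobolev functions, and on Riemann surfaces this
test is exact:

\begin{cor}\label{sobolev}
Let $U$ be a Borel set. Suppose that for each $\ep>0$ there are
$g_\pm\in W^{1,2}(M)$ with $g_-\le\one_U\le g_+$ a.e.\ and
$\int(g_+-g_-)\,d\sigma<\ep$. Then for each $\de>0$, \eqref{SZZ} holds with some
$C>0$. If $m=1$, the converse is also true.
\end{cor}

The corollary covers all Borel sets with boundary of measure zero. It also covers
$\{g>t\}$ whenever $g\in W^{1,2}(M)$ and $\sigma\{g=t\}=0$. Among these sets are
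dense open sets of arbitrarily small measure, whose boundaries therefore have
almost full measure (see \S\ref{s-sobolev}). For a general set, one power of $N$
is lost:

\begin{theo}\label{universal}
Let $0<\de<1$.
\begin{enumerate}
\item[(i)] There are constants $c_\de>0$ and $N_\de$ such that
$p_N(U,\de)\le e^{-c_\de N^m}$ for all $N\ge N_\de$ and all Borel sets $U$.
\item[(ii)] For each fixed Borel set $U$, we have $N^{-m}\log p_N(U,\de)\to-\infty$.
\item[(iii)] For every sequence $a_N\to\infty$, there is an open set $U$ such that
$p_N(U,\de)\ge e^{-a_NN^m}$ for infinitely many $N$.
\end{enumerate}
\end{theo}

In particular, for every $(M,L,h)$ there are open sets for which \eqref{SZZ} is
false.

Let us compare these statements with earlier work. For the Gaussian entire
function, Sodin and Tsirelson \cite{ST} found the order of decay of the hole and
deviation probabilities in large disks. The constants were found by Nishry
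\cite{Ni} and by Ghosh and Nishry \cite{GN}. Zeitouni and Zelditch \cite{ZZ} proved
a large deviation principle, in the weak topology, for zeros of random polynomials
in one variable, and Zelditch \cite{Ze2} treated higher genus. On compact Riemann
surfaces, Dinh, Ghosh and Wu \cite{DGW} identified the hole exponent, and Wu and
Xie \cite{WX} obtained a remainder $O(N\log N)$ for smoothly bounded holes. When
$m=1$, our $I$ is, up to normalization, the functional used in
\cite{ZZ,DGW,WX}. These papers rely on the joint density of the zeros, which is
special to dimension one. In higher dimensions, Zhu \cite{Zh} computed hole
exponents of $\operatorname{SU}(m+1)$ polynomials in polydisks of radius at least
$1$. Drewitz, Liu and Marinescu \cite{DLM} extended estimates of the type
\eqref{SZZ} to certain noncompact settings and non-Gaussian ensembles. A relative
of Theorem \ref{criterion} is Berman's potential-theoretic characterization
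\cite{Be2} of the reference measures for which the large deviations of a Coulomb
gas are well behaved.

Theorem \ref{rate} is a special case of a result on linear statistics. Let
$\phi=(\phi_1,\dots,\phi_k)$ consist of real $(m-1,m-1)$-forms with integrable
Borel coefficients, and let $\Omega\subset\R^k$. We set
$$X_N(s)=\frac1N\int_{Z_s}\phi,\qquad F(u)=\int_M\om_u\wedge\phi,\qquad
C_\Omega=\frac V{m!}\inf\{I(u):u\in\hcal,\ F(u)\in\Omega\}.$$

\begin{theo}\label{linear}
Let $\phi$ be as above and let $\Omega$ be open and convex.
\begin{enumerate}
\item[(i)] There is a constant $A$, depending only on $(M,L,h)$, such that
$$\log\ga_N\{X_N\in\Omega\}\le-C_\Omega(N^{m+1}-AN^m)+AN^m\log N
\qquad\text{for }N>A.$$
\item[(ii)] We have $N^{-m-1}\log\ga_N\{X_N\in\Omega\}\to-C_\Omega$.
\item[(iii)] If $\phi$ is of class $C^2$ and $C_\Omega<\infty$, then
$$\log\ga_N\{X_N\in\Omega\}=-C_\Omega N^{m+1}+O(N^m\log N),$$
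where the implied constant may depend on $\phi$ and $\Omega$.
\end{enumerate}
\end{theo}

Integration against a measurable form is not weakly continuous on currents, so
estimates in the weak topology do not yield Theorem \ref{linear}. Instead, we
condition on the rare event and study the \emph{mean} zero current. This is
modeled on Csisz\'ar's proof \cite{Cs} of Sanov's inequality for convex sets. The
main new step is to bound the energy of the mean current by relative entropy, with
the sharp leading constant and an error that does not depend on the conditioning.
We write $d_N=\dim H^0(M,L^N)$.

\begin{lem}\label{entropy}
There is a constant $C$, depending only on $(M,L,h)$, with the following property
for $N>C$. Let $f\ge0$ be smooth, with compact support in
$H^0(M,L^N)\smallsetminus\{0\}$ and with $\int f\,d\ga_N=1$. Then the function
$u(z)=\frac1N\int\log|s(z)|^2_{h^N}\,f(s)\,d\ga_N(s)$ is smooth, we have
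$\om_u=\frac1N\int[Z_s]\,f\,d\ga_N\ge0$, and
$$Nd_N\,I(u)\le\Big(1+\frac CN\Big)\int f\log f\,d\ga_N+Cd_N\log N.$$
\end{lem}

In \cite{SZZ}, the section is sampled on a lattice of mesh comparable to
$N^{-1/2}$. To prove Lemma \ref{entropy}, we sample it at the Fekete points of the
weight $u$ itself. Berman and Boucksom \cite{BB} related Fekete points and Gram
determinants to $\ecal$ for a fixed weight. Our weights vary with $N$, so we need
uniform inequalities, which we derive from two known convexity properties. Theorem
\ref{criterion} then follows by convex duality. Theorem \ref{universal} needs a
separate argument, based on the Kac--Rice formula.

We close with two questions. First, which speeds strictly between $N^m$ and
$N^{m+1}$ occur for a fixed set $U$ along the whole sequence of degrees? Second,
what replaces condition (c) for the common zeros of several sections? Here we
consider only one section, and only open conditions on its zeros. In particular we
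prove no lower bounds for hole probabilities.

\section{Background}\label{background}

In what follows, $N$ is large enough for $L^N$ to be very ample. Unless we indicate
otherwise, $C,c,C_0,c_0,\dots$ are positive constants depending only on $(M,L,h)$.
We write $|s|=|s|_{h^N}$ and $\|s\|^2=\int|s|^2d\sigma$. This norm is a constant
multiple of the one in \cite{SZZ}, which does not affect the law of $Z_s$. If
$S_1,\dots,S_{d_N}$ is an orthonormal basis, then $\ga_N$ is the law of
$\sum c_jS_j$, where the $c_j$ are independent standard complex Gaussians. We
denote its expectation by $\E$.

The covariance of $s$ is the Bergman kernel $\Pi_N(z,w)$. We let
$B_N(z)=\sum|S_j(z)|^2$ and $\beta_N=\sup B_N$. By the Catlin--Zelditch expansion
\cite{Ca,Ze1},
\begin{equation}\label{diag}
d_N=\frac V{m!}N^m\big(1+O(N^{-1})\big),\qquad
\|B_N/d_N-1\|_{C^2}=O(N^{-1}).
\end{equation}
More generally, for any fixed smooth positively curved metric on $L$ and any fixed
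smooth volume form, $N^{-m}$ times the corresponding function $B_N$ converges in
$C^2$ to a positive function \cite[Theorem 3.3]{MM}. Off the diagonal, the
covariant derivatives satisfy \cite[Theorem 0.1]{MM}
\begin{equation}\label{offdiag}
|\nabla^l\Pi_N(z,w)|\le CN^{m+l/2}e^{-c\sqrt N\dist(z,w)},\qquad l=0,1,2.
\end{equation}

The Poincar\'e--Lelong formula reads
\begin{equation}\label{PL}
[Z_s]=N\om+dd^c\log|s|^2.
\end{equation}
Consider the Gaussian measure of any Hermitian inner product on $H^0(M,L^N)$, and
let $K(z)$ be the mean of $|s(z)|^2$. Then $|s(z)|^2/K(z)$ is exponentially
distributed with mean $1$. Hence, as in \cite{SZ}, the mean of $[Z_s]$ is the smooth
form $N\om+dd^c\log K$. It follows that for a form $\phi$ with integrable Borel
coefficients, $\int_{Z_s}\phi$ is defined almost surely and is an integrable random
variable.

Along a smooth path $u_t$ in $\hcal$, integration by parts gives
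\begin{equation}\label{variation}
\frac d{dt}\ecal(u_t)=\frac1V\int\dot u_t\,\om_{u_t}^m,\qquad
\frac{d^2}{dt^2}\ecal(u_t)=\frac1V\int
\big(\ddot u_t-|\partial\dot u_t|_t^2\big)\,\om_{u_t}^m,
\end{equation}
where $|\partial v|_t^2\,\om_{u_t}^m=
m\frac i{2\pi}\partial v\wedge\bar\partial v\wedge\om_{u_t}^{m-1}$. So $\ecal$ is
increasing and concave, and $\ecal(u+b)=\ecal(u)+b$ for $b\in\R$. Therefore $I$ is
convex, is unchanged by adding constants, and satisfies
$0\le I(u)\le\sup u-\inf u$. By continuity, these properties extend to smooth $u$
with $\om_u\ge0$.

A path $u_t$ is a \emph{subgeodesic} if $\ddot u_t\ge|\partial\dot u_t|_t^2$.
Equivalently, $\om+dd^cu_{\operatorname{Re}\zeta}(z)\ge0$ jointly in $(z,\zeta)$. By
\eqref{variation}, $\ecal$ is convex along subgeodesics.

For the lower bound we need three further results. Given an integer $n_0$, put
$n=N-n_0$, and let $G_u$ be the Gram matrix of $\{S_j\}$ for the norm
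$$\|s\|_u^2=\int_M|s|^2e^{-nu}\,d\sigma .$$

\begin{prop}\label{known}
If $n_0$ is large enough, depending only on $(M,L,h)$, then the following hold.
\begin{enumerate}
\item[(a)] {\rm (Chen \cite{Ch})} For $u\in\hcal$ and $\ep>0$, there is a smooth path
$(u_t)_{0\le t\le1}$ in $\hcal$ from $0$ to $u$ with
$(\ddot u_t-|\partial\dot u_t|_t^2)\,\om_{u_t}^m=\ep\,\om^m$.
\item[(b)] {\rm (Berndtsson \cite{Bo})} For $N>n_0$, the function
$t\mapsto-\log\det G_{u_t}$ is convex along every smooth subgeodesic.
\item[(c)] {\rm (Ohsawa--Takegoshi \cite{OT}; see \cite{De})} There is a $c\in(0,1)$
such that, for every line bundle $L'$ with a smooth semipositive metric and every
$z\in M$, some nonzero $s\in H^0(M,L'\otimes L^{n_0})$ satisfies
$|s(z)|^2\ge c\int|s|^2d\sigma$.
\end{enumerate}
\end{prop}

Part (b) is the semipositivity of the direct image of
$K_M\otimes(L^N\otimes K_M^{-1})$. It applies once $L^{n_0}\otimes K_M^{-1}$, with
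the metric given by $h$ and $\sigma$, is semipositive. Part (c) is the usual
combination of local extension from a point with H\"ormander's estimate. We fix
such an $n_0$.

\section{Large deviations of linear statistics}

In this section we prove Lemma \ref{entropy} and Theorem \ref{linear}.

\subsection{Upper bound estimate}

We first bound the energy of a Fubini--Study potential by a Gram determinant. The
convexity used here is familiar from the theory of balanced metrics; see
\cite{Do}.

\begin{lem}\label{gram}
Let $T_1,\dots,T_{d_N}$ be a basis of $H^0(M,L^N)$ with $\sum|T_j|^2\le1$ on $M$,
and let $G$ be its Gram matrix for $\|\cdot\|$. Then for $N>C$,
$$Nd_N\,\ecal\Big(\frac1N\log\sum|T_j|^2\Big)\ge\Big(1+\frac CN\Big)\log\det G.$$
\end{lem}

\begin{proof}
A unitary change of the $T_j$ alters neither side, and the trace of $G$ is at most
$1$. So we may assume that $T_j=e^{-\la_j/2}S_j$, with $\{S_j\}$ orthonormal and
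$\la_j\ge0$. Let
$$v_t=\frac1N\log\sum e^{-t\la_j}|S_j|^2\in\hcal .$$
This is a subgeodesic, since $\log\sum|e^{-\zeta\la_j/2}f_j(z)|^2$ is
plurisubharmonic for holomorphic $f_j$. Hence $\ecal(v_t)$ is convex. By
\eqref{diag}, $v_0=\frac1N\log B_N\ge0$ and
$\om_{v_0}^m/B_N\le(1+C/N)\,\om^m/d_N$. Therefore
$$\ecal(v_1)\ge\ecal(v_0)-\frac1{NV}\sum_j\la_j\int\frac{|S_j|^2}{B_N}\,\om_{v_0}^m
\ge-\frac{1+C/N}{Nd_N}\sum_j\la_j .$$
Since $\log\det G=-\sum\la_j$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{entropy}]
Near a given point, represent $S_j$ by holomorphic functions $f_j$, where we may
assume $f_1\ne0$. In the integral of $\log|\sum c_jf_j(z)|^2$ against $f\,d\ga_N$,
replace the variable $c_1$ by $\zeta=\sum c_jf_j(z)$. The integrand becomes
$\log|\zeta|^2$ times a smooth function, compactly supported in the variables of
integration. Hence $u$ is smooth. The formula for $\om_u$ follows from \eqref{PL}.

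Write $H=\int f\log f\,d\ga_N\ge0$ and
$$g_z(s)=\frac{\beta_N\|s\|^2}{|s(z)|^2}\ge1 .$$
After adding a constant to $u$, we have $-Nu(z)=\int(\log g_z)f\,d\ga_N$. In
particular $u\le0$.

Let $x_1,\dots,x_k\in M$, and identify the fibers over these points with $\C$ by
unit vectors. Suppose that the covariance matrix of $(s(x_1),\dots,s(x_k))$ under
$\ga_N$ has determinant $D>0$. Then the density of this vector is at most
$\pi^{-k}D^{-1}$. The functions $g_z$ depend only on $s/\|s\|$, so they are
independent of the event $\{\|s\|^2\le2d_N\}$, whose probability is at least $1/2$.
On this event, $|s(x_j)|^2\le\beta_N\|s\|^2\le\Lambda:=2d_N\beta_N$. Thus for
$0<\ep<1$,
$$\E\prod_{j=1}^kg_{x_j}^{1-\ep}\le\frac2D\bigg(\frac1\pi\int_{|w|^2\le\Lambda}
\Big(\frac\Lambda{|w|^2}\Big)^{1-\ep}d^2w\bigg)^k
=\frac2D\Big(\frac\Lambda\ep\Big)^k .$$
Jensen's inequality gives $\int(\log g)f\,d\ga_N\le H+\log\E g$ for $g\ge1$. Hence
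\begin{equation}\label{points}
\log D-(1-\ep)N\sum_{j=1}^ku(x_j)\le H+\log2+k\log(\Lambda/\ep).
\end{equation}
Taking $k=1$ and $\ep=1/2$, so that $D=B_N(x_1)\ge1$, we obtain
$-Nu\le2H+2\log(4\Lambda)$ on $M$. Next take $k=d_N$ and $\ep=1/(Nd_N)$, and use
this pointwise bound on the term $-\ep N\sum u(x_j)$. We get
\begin{equation}\label{full}
\log D-N\sum_{j=1}^{d_N}u(x_j)\le\Big(1+\frac2N\Big)H+Cd_N\log N,\qquad
D=|\det(S_i(x_j))|^2 .
\end{equation}

Now choose $x_1,\dots,x_{d_N}$ to maximize $De^{-N\sum u(x_j)}$. The maximum is
positive, because the $S_i$ are linearly independent. Let $\ell_j$ be the sections
with $\ell_j(x_i)=\de_{ij}$. Their Gram determinant is $1/D$. By Cramer's rule and
maximality,
$$|\ell_j(z)|^2\le e^{Nu(z)-Nu(x_j)},\qquad z\in M.$$
The sections $T_j=d_N^{-1/2}e^{Nu(x_j)/2}\ell_j$ therefore satisfy
$\sum|T_j|^2\le e^{Nu}\le1$. By the monotonicity of $\ecal$ and Lemma \ref{gram},
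$$Nd_NI(u)\le-Nd_N\ecal(u)\le\Big(1+\frac CN\Big)
\Big(d_N\log d_N+\log D-N\sum u(x_j)\Big).$$
Together with \eqref{full}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}(i)]
Let $\mathcal A=\{X_N\in\Omega\}$. We may assume that $p=\ga_N(\mathcal A)>0$. Since
$\Omega$ is open and convex, it contains the barycenter
$b=p^{-1}\int_{\mathcal A}X_N\,d\ga_N$. Choose smooth functions $0\le\chi_i\le1$,
compactly supported away from $0$, with $\chi_i\to\one_{\mathcal A}$ a.e. Put
$f_i=\chi_i/\E\chi_i$, and let $u_i$ be the function that Lemma \ref{entropy}
attaches to $f_i$. Then
$$\int f_i\log f_i\,d\ga_N\le-\log\E\chi_i\to-\log p .$$
The identity $\om_{u_i}=\frac1N\int[Z_s]f_i\,d\ga_N$ is an equality of currents with
measure coefficients. It can therefore be tested on bounded Borel forms and, by
dominated convergence, on $\phi$. Thus $F(u_i)=\E(X_Nf_i)\to b$, and
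$F(u_i)\in\Omega$ for large $i$. For such $i$ and small $\eta>0$, the function
$(1-\eta)u_i\in\hcal$ is admissible in the definition of $C_\Omega$, and
$I((1-\eta)u_i)\le I(u_i)$. Lemma \ref{entropy} now gives
$$Nd_N\frac{m!}V\,C_\Omega\le-\Big(1+\frac CN\Big)\log p+Cd_N\log N .$$
By \eqref{diag}, this is the required estimate.
\end{proof}

\subsection{Lower bound estimate}

For $u\in\hcal$ with $\sup u=0$, let $\ga_N^u$ be the Gaussian measure of the norm
$\|\cdot\|_u$, and let $\E^u$ be its expectation. We show that under $\ga_N^u$ the
zeros follow $\om_u$, and we bound the cost of the change of measure. The geodesic
argument for the determinant is due to Berman \cite{Be1}; see also \cite{BeBo}.

\begin{lem}\label{tilt}
For $N>C$ and all $u\in\hcal$ with $\sup u=0$, we have
\begin{equation}\label{cost}
\ga_N\ge e^{-N\beta_NI(u)}\,\ga_N^u .
\end{equation}
Furthermore, for every $(m-1,m-1)$-form $\psi$ of class $C^2$,
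\begin{equation}\label{follow}
\E^u\Big|\frac1N\int_{Z_s}\psi-\int_M\om_u\wedge\psi\Big|
\le C\|\psi\|_{C^2}\frac{\log N}N .
\end{equation}
\end{lem}

\begin{proof}
Since $\|s\|_u\ge\|s\|$, we have
$d\ga_N^u/d\ga_N=e^{\|s\|^2-\|s\|_u^2}\det G_u\le\det G_u$. Let $u_t$ be the path in
Proposition \ref{known}(a). It is convex in $t$, so $\dot u_0\le u\le0$. By
\eqref{variation}, $\int\dot u_0\,d\sigma=\ecal(u)-\ep/2$. Proposition
\ref{known}(b) gives
$$-\log\det G_u\ge-\frac d{dt}\Big|_{t=0}\log\det G_{u_t}
=n\int\dot u_0B_N\,d\sigma\ge N\beta_N\big(\ecal(u)-\ep/2\big).$$
Letting $\ep\to0$, we obtain \eqref{cost}.

Let $K_u(z)=\E^u|s(z)|^2=\sup\{|s(z)|^2:\|s\|_u=1\}$. Then
$\int K_ue^{-nu}d\sigma=d_N$. Proposition \ref{known}(c), applied to $L^n$ with the
metric $h^ne^{-nu}$, shows that $K_ue^{-nu}\ge c$. By Jensen's inequality,
$$\int\big|\log(K_ue^{-nu})\big|\,d\sigma\le\log d_N+2|\log c| .$$
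Since $|s(z)|^2/K_u(z)$ is exponentially distributed, it follows that
$\E^u\int|\log(|s|^2e^{-nu})|\,d\sigma\le C\log N$. By \eqref{PL},
$$\int_{Z_s}\psi-N\int\om_u\wedge\psi
=n_0\int(\om-\om_u)\wedge\psi+\int\log(|s|^2e^{-nu})\,dd^c\psi .$$
The mass of $\om_u$ does not depend on $u$, so \eqref{follow} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}(ii)]
By part (i), we need only the lower bound, and we may assume $C_\Omega<\infty$. Fix
$u\in\hcal$ with $\sup u=0$ and $F(u)\in\Omega$. The function $K_ue^{-Nu}$ is the
analogue of $B_N$ for the metric $he^{-u}$ and the volume form $e^{n_0u}\sigma$.
Hence, for large $N$,
$$\frac1N\E^u[Z_s]=\om_u+\frac1Ndd^c\log(K_ue^{-Nu})\le C_u\,\om .$$
Let $\psi$ be a $k$-tuple of smooth forms. Applying this bound to $\phi-\psi$ and
\eqref{follow} to $\psi$, we get
$$\limsup_{N\to\infty}\E^u|X_N-F(u)|\le C_u'\|\phi-\psi\|_{L^1}.$$
Smooth forms are dense in $L^1$, so $\ga_N^u\{X_N\in\Omega\}\to1$. By \eqref{cost}
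and \eqref{diag},
$$\liminf_{N\to\infty}N^{-m-1}\log\ga_N\{X_N\in\Omega\}\ge-\frac V{m!}I(u).$$
It remains to optimize over $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}(iii)]
Fix $w\in\hcal$ and $\rho>0$ such that $\Omega$ contains the closed ball of radius
$\rho$ about $F(w)$. For each $N$, choose $v\in\hcal$ with $F(v)\in\Omega$ and
$I(v)\le\frac{m!}VC_\Omega+\frac1N$. Let $\theta=K(\log N)/N$, and let $u$ be
$(1-\theta)v+\theta w$ minus its supremum. By convexity, $\Omega$ contains the ball
of radius $\theta\rho$ about $F(u)$, and $I(u)\le I(v)+\theta I(w)$. If
$K=K(\phi,\rho)$ is large enough, then \eqref{follow} and Markov's inequality give
$\ga_N^u\{X_N\in\Omega\}\ge1/2$. By \eqref{cost},
$$\log\ga_N\{X_N\in\Omega\}\ge-\log2-N\beta_NI(u)
\ge-C_\Omega N^{m+1}-O(N^m\log N).$$
The opposite inequality is part (i).
\end{proof}

\section{Proof of the main results}

\subsection{A uniform overcrowding estimate}

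The error term in Theorem \ref{linear}(i) is larger than $N^m$, so Theorem
\ref{universal} requires another estimate. We obtain it by extending the almost
independence argument of \cite[\S3.2]{SZZ} from values to $1$-jets. For clustering
of zero correlations in the plane, see \cite{NS}.

Let $\nabla$ be the Chern connection. At $z\in M$, choose a unit vector in the
fiber and a coframe $\{\theta_j\}$ with $\Theta_h=\sum\theta_j\wedge\bar\theta_j$.
In these frames, put
$$J(z)=B_N(z)^{-1/2}\big(s(z),\,N^{-1/2}\nabla s(z)\big)\in\C\times\C^m .$$
For $0<\ep\le1/2$ and $\xi\in\C^{m+1}$, we write
$$\rho_\ep(\xi)=\frac{e^{-|\xi|^2/(1+\ep)}}{(\pi(1-\ep))^{m+1}},\qquad
\kappa_\ep=\Big(\frac{1+\ep}{1-\ep}\Big)^{m+1}.$$

\begin{lem}\label{jets}
For $0<\ep\le1/2$ there is an $R_\ep\ge1$ such that the following holds for all
$N\ge N(\ep)$ and all $k$. If $z_1,\dots,z_k$ have mutual distances at least
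$R_\ep/\sqrt N$, then $(J(z_1),\dots,J(z_k))$ has a density bounded by
$\prod_j\rho_\ep(\xi_j)$. If the Borel sets $E_1,\dots,E_k$ have mutual distances at
least $R_\ep/\sqrt N$, then
\begin{equation}\label{product}
\E\prod_{j=1}^k\nu_s(E_j)\le\prod_{j=1}^k\kappa_\ep\,\sigma(E_j).
\end{equation}
\end{lem}

\begin{proof}
In a unit frame, we have $\partial|s|^2=\bar s\,\nabla s$ and
$\partial\bar\partial|s|^2=\nabla s\wedge\overline{\nabla s}-N|s|^2\Theta_h$. Taking
expectations and using \eqref{diag}, we see that the covariance matrix of $J(z)$
is the identity up to $O(1/N)$. By \eqref{offdiag}, the covariance of $J(z)$ with
$J(w)$ has norm at most $Ce^{-c\sqrt N\dist(z,w)}$.

Suppose the points are $R/\sqrt N$-separated. For $l\ge1$, at most $Cl^{2m}$ of
them lie within $(l+1)R/\sqrt N$ of a given one. So in each block row of the joint
covariance matrix, the norms of the off-diagonal blocks sum to at most
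$C\sum_{l\ge1}l^{2m}e^{-clR}$. For $R$ and $N$ large, all eigenvalues of this matrix
therefore lie in $[1-\ep,1+\ep]$. This gives the bound on the density.

Denote the density by $D_z$. The Kac--Rice formula (see \cite[\S2]{BSZ}) states that
\begin{multline*}
\E\prod_j\vol_{2m-2}(Z_s\cap E_j)\\
=\int_{E_1\times\dots\times E_k}\int_{(\C^m)^k}
D_z\big((0,\eta_1),\dots,(0,\eta_k)\big)\prod_jN|\eta_j|^2\,d\eta\,d\vol(z).
\end{multline*}
Since $\int_{\C^m}|\eta|^2\rho_\ep(0,\eta)\,d\eta=\kappa_\ep m/\pi$, the estimate
\eqref{product} follows from \eqref{units}.
\end{proof}

We shall use the following partitions. For small $r>0$, take a maximal
$r$-separated set $\{z_j\}$ and a Borel partition of $M$ into cells $Q_j$ with
$B(z_j,r/2)\subset Q_j\subset B(z_j,r)$. There are at most $Cr^{-2m}$ cells, and the
balls $B(z_j,2r)$ have bounded overlap. Each center has a bounded number of other
centers within distance $3r$. So we can color the cells with $q$ colors, where $q$
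is independent of $r$, in such a way that cells of one color have mutual distances
at least $r$.

\begin{lem}\label{logmoment}
Let $w(z)=\big|\log(|s(z)|^2/B_N(z))\big|$ and $W=\int_Mw\,d\sigma$. Then
$\E\,e^{c_0N^mW}\le e^{C_0N^m}$ for large $N$.
\end{lem}

\begin{proof}
Use the partition with $r=R_{1/2}/\sqrt N$, and pick $y_j\in Q_j$. If $\xi_0$ is the
first coordinate of $J(z)$, then $e^{w(z)/2}=\max(|\xi_0|,|\xi_0|^{-1})$, which is
integrable against $\rho_{1/2}$. H\"older's inequality over the colors and Lemma
\ref{jets} give
$$\E\exp\Big(\frac1{2q}\sum_jw(y_j)\Big)\le e^{C_0N^m}.$$
Now average over each $y_j\in Q_j$ with respect to $\sigma$. By Jensen's inequality,
we may replace $w(y_j)$ by $\sigma(Q_j)^{-1}\int_{Q_j}w\,d\sigma$. Since
$\sigma(Q_j)\le CN^{-m}$, the lemma follows.
\end{proof}

\begin{lem}\label{tail}
There are constants $c_1,c_2>0$ with the following property. Let $0<\ep\le1/2$,
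$R\ge R_\ep$ and $N\ge N(\ep,R)$. Then for all Borel sets $E$ and all
$\la,x,\eta>0$,
\begin{multline}\label{twoterms}
\ga_N\{\nu_s(E)>x+\eta\}\le
\exp\Big(-c_1R^{-2m}N^m\big[\la x-\kappa_\ep(e^\la-1)\sigma(E)\big]\Big)\\
+\exp\big(-(c_2R^2\eta-C_0)N^m\big).
\end{multline}
\end{lem}

\begin{proof}
Use the partition with $r=R/\sqrt N$. Choose cutoffs $0\le\chi_j\le1$ supported in
$B(z_j,2r)$, with $\chi_j=1$ on $Q_j$ and $|dd^c\chi_j|\le Cr^{-2}$. We test the
identity
$$[Z_s]=(N\om+dd^c\log B_N)+dd^c\log(|s|^2/B_N)$$
on $\chi_j\,\om^{m-1}$. By \eqref{diag}, this gives
$$\nu_s(Q_j)\le b+\frac C{R^2}\int_{B(z_j,2r)}w\,d\sigma,\qquad b=C_1r^{2m}.$$
Put $Y_j=\nu_s(E\cap Q_j)$ and $Y=\sum_j\min(Y_j,b)$. Summing over the cells, we
obtain
\begin{equation}\label{split}
\nu_s(E)\le Y+C_2R^{-2}W .
\end{equation}
By Lemma \ref{logmoment}, the probability that $C_2R^{-2}W>\eta$ is bounded by the
second term of \eqref{twoterms}, with $c_2=c_0/C_2$.

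To estimate $Y$, we derive a Chernoff bound from product moments, as in \cite{PS}.
We have $e^{\la\min(Y_j,b)/b}\le1+(e^\la-1)Y_j/b$. Multiply these inequalities over
the set $\mathcal J$ of indices of one color, expand the product, and apply
\eqref{product}. The result is
$$\E\exp\Big(\frac\la b\sum_{j\in\mathcal J}\min(Y_j,b)\Big)
\le\exp\Big(\frac{\kappa_\ep(e^\la-1)}b\sum_{j\in\mathcal J}\sigma(E\cap Q_j)\Big).$$
H\"older's inequality over the colors then gives
$\E\,e^{\la Y/(qb)}\le\exp\big(\kappa_\ep(e^\la-1)\sigma(E)/(qb)\big)$. Hence
$\ga_N\{Y>x\}$ is bounded by the first term of \eqref{twoterms}, with
$c_1=1/(qC_1)$. The lemma now follows from \eqref{split}.
\end{proof}

\subsection{Completion of the proofs}

\subsubsection{Proof of Theorem \ref{rate}}
For $\phi=\phi_U$ we have $X_N=\nu_s(U)$ and $F(u)=\sigma_u(U)$. Apply Theorem
\ref{linear}(i) and (ii) to the half-lines $(\sigma(U)+\de,\infty)$ and
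$(-\infty,\sigma(U)-\de)$. The smaller of the two rates is $C_{\de,U}$. Adding the
two probabilities and increasing $A$, we obtain the theorem.\qed

\subsubsection{Proof of Theorem \ref{criterion}}
By Theorem \ref{rate}, (a) means that $C_{\de,U}>0$ for all $\de>0$. Since
$I(u)\le2\sup|u|$, (a) implies (b).

Assume (b) and let $\de>0$. Choose $t>0$ such that
$|\sigma_v(U)-\sigma(U)|\le\de/2$ for all $v\in\hcal$ with $|v|\le2t$. Let
$\chi\ge-2t$ be a smooth, convex, nondecreasing function with $\chi(x)=x$ for
$x\ge-t$. Given $u\in\hcal$ with $\sup u=0$, put $v=\chi(u)$. Then $|v|\le2t$ and
$$\om_v\ge(1-\chi'(u))\,\om+\chi'(u)\,\om_u>0 .$$
The probability measures $\sigma_u$ and $\sigma_v$ agree on $\{u>-t\}$. All terms in
the definition of $\ecal(u)$ are nonpositive, so
$$|\sigma_u(U)-\sigma_v(U)|\le\sigma_u\{u\le-t\}\le\frac1t\int(-u)\,d\sigma_u
\le\frac{m+1}t\,I(u).$$
Thus $|\sigma_u(U)-\sigma(U)|>\de$ forces $I(u)\ge\de t/(2m+2)$. This proves (a).

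Assume (c). For $u\in\hcal$,
$$\sigma_u(U)\le(\psi_+,\om_u)=(\psi_+,\om)+(dd^c\psi_+,u)
\le\sigma(U)+\ep+\|dd^c\psi_+\|\,\sup|u|,$$
where the norm is total variation. The current $\psi_-$ gives the corresponding
lower bound, and (b) follows.

Finally, assume (b) and let $\ep>0$. The functional
$\ell(u)=(\phi_U,dd^cu)=\sigma_u(U)-\sigma(U)$ is linear on smooth real functions.
Choose $t>0$ such that $|\ell(u)|\le\ep$ for all $u\in\hcal$ with $|u|\le t$. For a
continuous real function $v$ and a continuous real $(1,1)$-form $\alpha$, define
$$P(v,\alpha)=\ep\,\inf\{\la>0:\ |v|\le\la t,\ \alpha\ge-\la\om\}.$$
This functional is sublinear. If $\ep\la>P(u,dd^cu)$, then $u/\la\in\hcal$ and
$|u/\la|\le t$. Hence $\ell(u)\le P(u,dd^cu)$ for all smooth $u$. By the
Hahn--Banach theorem, there are linear functionals $\mu$ and $S$ such that
$$(\mu,v)-(S,\alpha)\le P(v,\alpha),\qquad(\mu,u)-(S,dd^cu)=\ell(u).$$
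Taking $\alpha=0$, we see that $\mu$ is a finite signed measure. Taking $v=0$ and
$\alpha\ge0$, we see that $S$ is a positive current. Taking
$(v,\alpha)=(0,-\om)$, we get $(S,\om)\le\ep$. So $\psi_+=\phi_U+S$ satisfies
$$\psi_+\ge\phi_U,\qquad(\psi_+-\phi_U,\om)\le\ep,\qquad dd^c\psi_+=\mu .$$
The same argument for $-\phi_U$ produces $-\psi_-$. As $\ep$ is arbitrary, (c)
holds.\qed

\subsubsection{Proof of Corollary \ref{sobolev}}\label{s-sobolev}
For $g\in W^{1,2}(M)$ and $u\in\hcal$, integration by parts gives
$$\int g\,d\sigma_u-\int g\,d\sigma=-c\int\langle dg,du\rangle\,d\sigma$$
with a fixed constant $c>0$. Taking $g=u$, we get $c\|du\|_{L^2}^2\le2\sup|u|$. So
if $u_j\in\hcal$ tends to $0$ uniformly, then
$\int g_\pm\,d\sigma_{u_j}\to\int g_\pm\,d\sigma$. Since $g_-\le\one_U\le g_+$ a.e.\
and $\ep$ is arbitrary, condition (b) of Theorem \ref{criterion} holds.

Conversely, let $m=1$ and assume (c). The distributions $V\psi_\pm$ have measures as
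Laplacians, so they are integrable functions, and
$V\psi_-\le\one_U\le V\psi_+$ a.e. Let $T(x)=\min(1,\max(0,x))$ and
$g_\pm=T(V\psi_\pm)$. Then $g_-\le\one_U\le g_+$ a.e.\ and
$\int(g_+-g_-)\,d\sigma<\ep$. To see that $g_\pm\in W^{1,2}$, let $f_\tau$ be the
heat regularization of $f=V\psi_\pm$. With respect to the area measure,
$$\int|dT(f_\tau)|^2=-\int T(f_\tau)\,\Delta f_\tau\le\|\Delta f\| .$$
Since $T(f_\tau)\to T(f)$ in $L^2$ as $\tau\to0$, the claim follows.\qed

\medskip
We now justify the examples given after the corollary, for any $m$. If
$g\in W^{1,2}(M)$ and $\sigma\{g=t\}=0$, then for $U=\{g>t\}$ we can take
$g_-=T((g-t)/\eta)$ and $g_+=T(1+(g-t)/\eta)$ with $\eta$ small. Next, let
$\{z_j\}_{j\ge1}$ be dense in $M$. Points have zero $W^{1,2}$ capacity, so there are
smooth $g_j\ge0$ with $g_j(z_j)=2$ and $\|g_j\|_{W^{1,2}(\sigma)}\le2^{-j}\ep$. The
sum $g=\sum g_j$ is lower semicontinuous and belongs to $W^{1,2}$. Choose
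$t\in(1,2)$ with $\sigma\{g=t\}=0$. Then $U=\{g>t\}$ is open and dense, and
$\sigma(U)\le\ep^2$. It satisfies \eqref{SZZ}, although
$\sigma(\partial U)\ge1-\ep^2$.

\subsubsection{Proof of Theorem \ref{universal}}
(i) Choose $\la$ and $\ep$ so small that $\kappa_\ep(e^\la-1)\le\la(1+\de/4)$. Apply
Lemma \ref{tail} with $x=\sigma(E)+\de/2$ and $\eta=\de/2$, and with $R\ge R_\ep$ so
large that $c_2R^2\eta\ge C_0+1$. The square bracket in \eqref{twoterms} is then at
least $\la\de/4$, and none of $\la,\ep,R$ depends on $E$. Since $\nu_s$ and $\sigma$
are probability measures, undercrowding in $U$ is overcrowding in
$M\smallsetminus U$. Taking $E=U$ and $E=M\smallsetminus U$, we obtain (i).

(ii) Let $K>0$. We use Lemma \ref{tail} with $\ep=1/2$ and $x=\eta=\de/4$. First
choose $R\ge R_{1/2}$ with $c_2R^2\eta\ge C_0+K$, and then choose $\la$ with
$c_1R^{-2m}(\la x-1)\ge K$. There is a finite union $U'$ of small open balls such
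that $E=U\triangle U'$ satisfies $\sigma(E)\le\de/4$ and
$\kappa_\ep(e^\la-1)\sigma(E)\le1$. We have
$$|\nu_s(U)-\sigma(U)|\le|\nu_s(U')-\sigma(U')|+\nu_s(E)+\sigma(E).$$
Hence $p_N(U,\de)\le p_N(U',\de/4)+2e^{-KN^m}$ for large $N$. The set $U'$ satisfies
\eqref{SZZ} and $K$ is arbitrary, so (ii) follows.

(iii) We build $U$ from thin neighborhoods of zero sets. Given $0<\eta<1/4$, choose
$\tau\in(0,1)$ with $e^{-\eta/\tau}\le\eta$. We claim that for each large $N$ there
is an open set $O$ with
\begin{equation}\label{tube}
\sigma(O)\le4\eta,\qquad
\ga_N\{\nu_s(O)\ge1-4\eta\}\ge\tfrac14\,(\tau e^{-4})^{d_N}.
\end{equation}
Let $s,s'$ be independent with law $\ga_N$, and put
$$\tilde s=\sqrt{1-\tau}\,s+\sqrt\tau\,s',\qquad
O=\{z:\ |\tilde s(z)|^2<\eta B_N(z)\}.$$
Since $\tilde s$ has law $\ga_N$, the mean of $\sigma(O)$ is $1-e^{-\eta}\le\eta$. On
$Z_s$ we have $\tilde s=\sqrt\tau\,s'$, so the mean of $\nu_s(M\smallsetminus O)$ is
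$e^{-\eta/\tau}\le\eta$. By Markov's inequality, the three conditions
$$\sigma(O)\le4\eta,\qquad\nu_s(O)\ge1-4\eta,\qquad\|s\|^2\le4d_N$$
hold together with probability at least $1/4$. Fix a value of $\tilde s$ for which
their conditional probability is at least $1/4$. This fixes $O$, and
$\sigma(O)\le4\eta$. The conditional law of $s$ is Gaussian with covariance $\tau$
times the identity, so its density is at most $(\pi\tau)^{-d_N}$. On
$\{\|s\|^2\le4d_N\}$, the density of $\ga_N$ is at least $(\pi e^4)^{-d_N}$. This
proves \eqref{tube}.

For $j\ge1$, let $\eta_j=2^{-j-4}(1-\de)$, with a corresponding $\tau_j$. Since
$a_N\to\infty$ and $d_N\le CN^m$, we can choose $N_1<N_2<\cdots$ so large that
$$\tfrac14(\tau_je^{-4})^{d_{N_j}}\ge\exp(-a_{N_j}N_j^m).$$
Let $O_j$ be the set given by \eqref{tube} for $\eta_j$ and $N_j$, and let
$U=\bigcup_jO_j$. Then $U$ is open and $\sigma(U)\le(1-\de)/4$. If
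$\nu_s(O_j)\ge1-4\eta_j$, then
$$\nu_s(U)-\sigma(U)\ge1-\tfrac38(1-\de)>\de .$$
Therefore $p_{N_j}(U,\de)\ge\exp(-a_{N_j}N_j^m)$ for every $j$.\qed

\end{document}
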